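# On the Connectivity of All Pareto Bases of a Matroid with One Real and Several Bounded Integer Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matroid problems with one arbitrary real objective and $m$ further objectives with coefficients in $\{0,\dots,\Delta\}$. The proper pareto bases are known to be connected by single exchanges, while the whole pareto set in general is not. We prove that every pareto basis differs from a proper one in at most $O(\sqrt m\,\Delta)^m\log(2\Delta)$ elements, whatever the matroid and its size. Exchanges of this size therefore connect the whole pareto set. As a bound on the distance to the proper pareto bases, this is optimal up to the logarithm for fixed $m$, and up to a factor $2^{O(m)}$ for fixed $\Delta$. For $m\ge2$ and $\Delta\ge8$ we also determine the exchange size needed for connectivity, up to a constant factor in the exponent.

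## 1 Introduction

Throughout, $\mathcal M$ is a matroid with ground set $\mathcal E$, set of bases $\mathcal B$ and closure operator $\operatorname{cl}$. For integers $m,\Delta\ge1$ we are given $Q=m+1$ weight functions

$$w_0:\mathcal E\to\mathbb R,\qquad w_1,\dots,w_m:\mathcal E\to\{0,\dots,\Delta\}.\tag{1}$$

Weights of sets are obtained by summation. We put $W=(w_1,\dots,w_m)$ and $f=(w_0,W)$, and compare vectors componentwise.

A basis $B$ is a *pareto basis* if no basis $B'$ has $f(B')\le f(B)$ and $f(B')\ne f(B)$. These bases form the set $\mathcal B_{par}$. A basis that minimizes $\sum_{q=0}^m\lambda_qw_q$ for some $\lambda_0,\dots,\lambda_m>0$ is a *proper* (or supported) pareto basis. The *distance* of two bases $B,B'$ is $|B\setminus B'|$.

**Definition 1**

1. The graph $\mathcal{PB}_k(\mathcal M)$ has node set $\mathcal B_{par}$. Two nodes are adjacent if their distance is at most $k$.
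2. $k(m,\Delta)$ is the least $k\ge1$ such that $\mathcal{PB}_k(\mathcal M)$ is connected for all matroids and all weights (1).
3. $r(m,\Delta)$ is the least $r$ such that, for all matroids and all weights (1), every pareto basis is within distance $r$ of a proper one.

Ehrgott [6] proved that the proper pareto bases induce a connected subgraph of $\mathcal{PB}_1(\mathcal M)$. His combinatorial proof is for two objectives, and he notes that the result also follows from multicriteria linear programming [12]. See [2] for a recent algorithmic use. The whole graph $\mathcal{PB}_1(\mathcal M)$ may be disconnected [7, 10]. Gorski, Klamroth and Sudhoff [11] showed that it is connected for $m=\Delta=1$. They also report a result of Seipp [15] giving connectivity for uniform matroids with $m=2$, $\Delta=1$.

For general $m$ and $\Delta$ the closest results are two proximity theorems. Eisenbrand, Rohwedder and Węgrzycki [8] intersect the base polytope with the equations $Wx=W(B)$. They show that every vertex of the intersection is within distance $(2m\Delta)^{13m}$ of some basis of weight $W(B)$. Their theorem does not allow a real objective. Liu, Oki and Xu [14] do allow one, but their constraint excludes only finitely many values of a group-valued weight.

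We extend Ehrgott's theorem to all pareto bases under assumption (1). Theorem 1 states that, with an absolute constant $C$,

$$k(m,\Delta),\ r(m,\Delta)\ \le\ (C\sqrt m\,\Delta)^m\log(2\Delta).$$

Theorem 2 gives the lower bounds $\Delta^m-1$ and $m^{m/2}2^{-O(m)}-1$ for $r(m,\Delta)$. It also shows that $\log(k(m,\Delta)+1)=\Theta(m\log(m\Delta))$ for $m\ge2$, $\Delta\ge8$. The exact exponent of $k(m,\Delta)$ is not determined here.

Section 2 attaches to every linear order of $\mathcal E$ a family of exchanges that can be combined freely. Section 3 shows that such a family is small if it is balanced and no combination has weight zero. In Section 4 a fixed point argument supplies a weighted sum whose family is balanced, which proves the upper bound. Two examples then give the lower bounds.

## 2 Basis Exchanges along a Linear Order

Fix a basis $B$ and a linear order $\prec$ of $\mathcal E$. The *greedy basis* of $\prec$ consists of the elements that are not spanned by their predecessors. For $h\in\mathbb Z^m$ let $\mathcal E_h=\{e\in\mathcal E\mid W(e)=h\}$.

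**Definition 2** The *exchange set* of $b\in B$ is

$$H_b^\prec=\bigl\{\,h-W(b)\ \bigm|\ h\in\mathbb Z^m,\ b\in\operatorname{cl}\{e\in B\cup\mathcal E_h\mid e\prec b\}\,\bigr\}.$$

These sets, and part 1 of the next lemma, are taken from Liu, Oki and Xu [14, Section 3]. Part 2 is a variant of a count that they carry out in a minor. We stay in $\mathcal M$ itself, so that $H_b^\prec$ depends on $\prec$ only through the set of predecessors of $b$.

**Lemma 1**

1. *Let $X\subseteq B$ and $\delta_b\in H_b^\prec$ for $b\in X$. Then there is a basis $(B\setminus X)\cup\{e_b\mid b\in X\}$ with $e_b\notin B$, $e_b\prec b$ and $W(e_b)=W(b)+\delta_b$ for all $b\in X$.*
2. *The greedy basis $A$ of $\prec$ satisfies $|B\setminus A|\le\sum_{b\in B}|H_b^\prec|$.*

**Proof:**

1. Replace the elements of $X$ in decreasing order. When $b$ is reached, the current basis $B'$ contains $b$ and all predecessors of $b$ in $B$. The flat $\operatorname{cl}(B'\setminus\{b\})$ contains these predecessors but not $b$. By Definition 2 it therefore misses some $e_b\prec b$ of weight $W(b)+\delta_b$. This element is not in $B$, and it can replace $b$ in $B'$.

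2. Let $A_h$ be the greedy basis of the restriction of $\mathcal M$ to $B\cup\mathcal E_h$. Then $|A_h|=|B|$, and $b\in B\setminus A_h$ if and only if $h-W(b)\in H_b^\prec$. An element of $A\cap\mathcal E_h$ is not spanned by its predecessors in $\mathcal E$, so it lies in $A_h$. Hence

$$|A\setminus B|\le\sum_h|A_h\setminus B|=\sum_h|B\setminus A_h|=\sum_{b\in B}|H_b^\prec|.$$

□

## 3 Zero-sum Free Families

No matroids occur in this section. We write $\|\cdot\|$ for the Euclidean norm. For vectors $x_k$ and a nonempty finite index set $J$ let

$$\operatorname{rms}_J(x_k)=\Bigl(\frac1{|J|}\sum_{k\in J}\|x_k\|^2\Bigr)^{1/2}.$$

This quantity satisfies the triangle inequality.

**Definition 3** Nonempty finite sets $H_1,\dots,H_n\subset\mathbb Z^m$ form a *zero-sum free family* if $\sum_{j\in I}h_j\ne0$ for every nonempty $I\subseteq\{1,\dots,n\}$ and all choices $h_j\in H_j$.

We first assign a centre to each set.

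**Lemma 2** *Every nonempty finite $H\subset\mathbb R^m$ has a point $v(H)\in\operatorname{conv}H$ and subsets $H^1,\dots,H^{2^m}$, each of size at least $2^{-m}|H|$, with the following property. If $Y\subseteq H$ meets every $H^i$, then $v(H)\in\operatorname{conv}Y$.*

**Proof:**

We use the partition theorem of Yao and Yao [16] in the form given by Lehec [13]. For a finite Borel measure on $\mathbb R^m$ that vanishes on hyperplanes, there are $2^m$ closed cones with a common apex, each carrying a fraction $2^{-m}$ of the measure, such that every closed halfspace containing the apex contains one of the cones.

Spread a unit mass uniformly over the closed ball of radius $\rho$ around each point of $H$. Let $v_\rho$ be the resulting apex, and let $H^i$ consist of the points whose ball meets the $i$-th cone. Then $|H^i|\ge2^{-m}|H|$.

If $Y$ meets all $H^i$, every closed halfspace containing $v_\rho$ meets the ball around a point of $Y$. By separation, $v_\rho$ is within distance $\rho$ of $\operatorname{conv}Y$. This holds in particular for $Y=H$. Now let $\rho\to0$ along a sequence on which the sets $H^i$ are constant and $v_\rho$ converges.

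□

We fix one such $v(H)$ for every $H$ and put $v(\emptyset)=0$.

The next lemma combines the sequential rounding of Bárány and Grinberg [4] with the sub-isotropic random steps used by Bansal [3]. We prove the version that we need.

**Lemma 3** *Let $Y_1,\dots,Y_n\subset\mathbb R^d$ be finite sets of diameter at most $\rho$, let $y_j\in\operatorname{conv}Y_j$, and let $\emptyset\ne J\subseteq\{1,\dots,n\}$. Then there are $z_j\in Y_j$ with*

$$\operatorname{rms}_J\Bigl(\sum_{j\le k}(z_j-y_j)\Bigr)\le2\sqrt d\,\rho.$$

**Proof:**

We start with a claim. Every subspace $L\subseteq\mathbb R^p$ of dimension at least $p/2$ contains nonzero vectors $\zeta_1,\dots,\zeta_N$, $N\ge1$, such that $U=\sum_l\zeta_l\zeta_l^T$ satisfies

$$U\preceq2\operatorname{diag}U\tag{2}$$

in the semidefinite order.

Suppose not. Let $U$ range over the convex hull of the matrices $\zeta\zeta^T$ with $\zeta\in L$, $\|\zeta\|=1$. The matrices $2\operatorname{diag}U-U$ then form a compact convex set that misses the semidefinite cone. Separation gives $P\succeq0$ with $\zeta^TP\zeta>2\sum_jP_{jj}\zeta_j^2$ for all unit vectors $\zeta\in L$. After adding a small multiple of the identity, $D=\operatorname{diag}P$ is invertible. The positive semidefinite matrix $D^{-1/2}PD^{-1/2}$ has trace $p$ and at least $p/2$ eigenvalues greater than $2$. This contradiction proves the claim.

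Write $y_j$ as the mean of a probability distribution on $Y_j$. Call $j$ *open* if the support has at least two points. As long as there are open indices we perform the following random step.

Let $O$ consist of the first $2d$ open indices, or of all of them if there are fewer. For $j\in O$ pick two points of the support, with difference $u_j$. Moving mass $\xi_j$ between them changes the mean by $\xi_ju_j$. Put $L=\{\xi\in\mathbb R^O\mid\sum_j\xi_ju_j=0\}$ if $|O|=2d$, and $L=\mathbb R^O$ otherwise. Take $\zeta_l$ and $U$ from the claim.

Let $[-\beta_l,\alpha_l]$ be the interval of those $t$ for which the move $t\zeta_l$ keeps all masses nonnegative. Both $\alpha_l$ and $\beta_l$ are positive and finite. Choose $l$ with probability proportional to $1/(\alpha_l\beta_l)$, choose $t\in\{\alpha_l,-\beta_l\}$ with mean zero, and move by $\xi=t\zeta_l$. Then $\mathbb E\xi=0$, and $\mathbb E\xi\xi^T$ is a positive multiple of $U$. Applying (2) in each coordinate of $\mathbb R^d$ gives, for every $k$,

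$$\mathbb E\Bigl\|\sum_{j\in O,\,j\le k}\xi_ju_j\Bigr\|^2\le2\sum_{j\in O,\,j\le k}\mathbb E\|\xi_ju_j\|^2.\tag{3}$$

Each step shrinks a support. So the means form martingales that end, after a bounded number of steps, at points $z_j\in Y_j$.

Fix $k$. Let $y_j'$ be the means at the first moment when fewer than $2d$ of the indices $1,\dots,k$ are open. Until then the sum of the first $k$ means has not changed. Orthogonality of martingale increments and (3) yield

$$\mathbb E\Bigl\|\sum_{j\le k}(z_j-y_j)\Bigr\|^2\le2\,\mathbb E\sum_{j\le k}\|z_j-y_j'\|^2\le4d\rho^2.$$

Averaging over $k\in J$ proves the lemma.

□

Chobanyan's rearrangement argument [5] turns this into a mean square version of the Steinitz lemma.

**Lemma 4** *Let $u_1,\dots,u_n\in\mathbb R^m$ have sum zero and norm at most $\rho$, and let $\emptyset\ne G\subseteq\{1,\dots,n\}$. The vectors can be ordered such that $\operatorname{rms}_G(S_k)\le6\sqrt m\,\rho$, where $S_k$ is the partial sum that ends with $u_k$.*

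**Proof:**

Take an order minimizing $\sigma=\operatorname{rms}_G(S_k)$, and renumber accordingly. Apply Lemma 3 with $Y_j=\{0,u_j\}$ and $y_j=u_j/2$. It gives an index set $I$ such that the vectors $T_k=\sum_{j\in I,\,j\le k}u_j-S_k/2$ have $\operatorname{rms}_G(T_k)\le2\sqrt m\,\rho$.

List $I$ in increasing order, followed by its complement in decreasing order. The partial sum ending with $u_k$ is now $S_k/2+T_k$ if $k\in I$, and $-S_k/2+T_k+u_k$ otherwise. Minimality gives $\sigma\le\sigma/2+2\sqrt m\,\rho+\rho$.

□

For singletons $H_j$, the partial sums of a zero-sum free family are distinct, so one can bound $n$ by counting lattice points. This is the argument of Eisenbrand and Weismantel [9]. We have to bound $\sum_j|H_j|$ instead. The idea is that sets with $s$ elements can steer the partial sums into a subset of density about $1/s$.

**Proposition 1** *Let $H_1,\dots,H_n\subseteq\{-\Delta,\dots,\Delta\}^m$ be a zero-sum free family such that $g=\sum_jv(H_j)$ satisfies $\|g\|_\infty\le3m\Delta$. Then, with an absolute constant $C$,*

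$$\sum_{j=1}^n|H_j|\le(C\sqrt m\,\Delta)^m\log(2\Delta).$$

**Proof:**

Write $v_j=v(H_j)$. Let $\Omega$ be the set of integer points within distance $66m\Delta$ of the segment $[0,g]$. The segment has length at most $3m^{3/2}\Delta$. So the unit cubes centred at the points of $\Omega$ are covered by $4m$ balls of radius $68m\Delta$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, and hence

$$|\Omega|=O(\sqrt m\,\Delta)^m.\tag{4}$$

Fix an integer $s$ with $1\le s\le(2\Delta+1)^m$, and note that $s\le|\Omega|$. Let $n_s$ be the number of $j$ with $|H_j|\ge s$. We shall prove

$$n_s=O\bigl(m4^m|\Omega|/s\bigr).\tag{5}$$

Since $\sum_j|H_j|=\sum_sn_s$ and $\sum_s1/s\le1+m\log(2\Delta+1)$, the proposition follows from (4) and (5).

*Step 1: A random homomorphism.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $\eta=64\cdot4^m/s$. For $\theta\in\mathbb T^m$ and $a\in\mathbb T$ define the finite set

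$$Y_j(a)=\{(h,\varepsilon\Delta/\eta)\mid h\in H_j,\ \varepsilon\in[-\eta,\eta],\ \theta\cdot h\equiv a+\varepsilon \bmod 1\}\subset\mathbb R^{m+1}.$$

Call $a$ *admissible for $j$* if $(v_j,0)\in\operatorname{conv}Y_j(a)$.

Suppose that each set $H_j^i$ of Lemma 2 contains a point $h$ with $\theta\cdot h-a\in[0,\eta]$ and a point with $\theta\cdot h-a\in[-\eta,0]$, modulo $1$. Then $\operatorname{conv}Y_j(a)$ contains points $(v_j,t)$ and $(v_j,t')$ with $t\ge0\ge t'$. So $a$ is admissible. For $\eta\ge1$ this is always the case.

Now let $\eta<1$ and $|H_j|\ge s$, and choose $\theta$ and $a$ uniformly and independently. The values $\theta\cdot h-a$, $h\in H_j$, are uniform and pairwise independent, because the integer vectors $(h,-1)$ are pairwise linearly independent. By Chebyshev's inequality, a given $H_j^i$ misses a given arc of length $\eta$ with probability at most $2^m/(\eta s)$. Thus $a$ fails to be admissible with probability at most $2\cdot4^m/(\eta s)=1/32$.

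Call $j$ *good* for $\theta$ if $|H_j|\ge s$ and the admissible values have measure greater than $1/2$. By Markov's inequality an index with $|H_j|\ge s$ is good with probability at least $15/16$. Hence the set $G$ of good indices has $|G|\ge n_s/2$ with probability at least $7/8$.

For $x\in\mathbb Z^m\setminus\{0\}$ the value $\theta\cdot x$ is uniform. So the set

$$Z=\{x\in\Omega\setminus\{0\}\mid\theta\cdot x\in[-66m\eta,66m\eta]\bmod1\}$$

has expected size at most $132m\eta|\Omega|$. We can therefore fix $\theta$ such that

$$|G|\ge n_s/2\quad\text{and}\quad|Z|\le264m\eta|\Omega|.\tag{6}$$

If $|G|\le1$, then (5) holds. Assume $|G|\ge2$.

*Step 2: Ordering the sets.* The vectors $v_j-g/n$ have sum zero and norm at most $2\sqrt m\,\Delta$. Order them by Lemma 4 for the set $G$, and renumber. Let $J$ consist of the second, fourth, sixth, … good index. Since $|G|\le3|J|$,

$$\operatorname{rms}_J\Bigl(\sum_{j\le k}v_j-\frac kn\,g\Bigr)\le12\sqrt3\,m\Delta\le21m\Delta.\tag{7}$$

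Indices after $\max J$ are not used any further.

*Step 3: Choosing points in the sets that are not good.* Apply Lemma 3 with $y_j=v_j$, taking $Y_j=H_j$ for $j\notin G$ and $Y_j=\{v_j\}$ for $j\in G$. We obtain $h_j\in H_j$ for $j\notin G$ with

$$\operatorname{rms}_J\Bigl(\sum_{j\le k,\,j\notin G}(h_j-v_j)\Bigr)\le4m\Delta.\tag{8}$$

*Step 4: Choosing points in the good sets.* Cut the sequence of indices after each element of $J$. Every block contains exactly two good indices $j,j'$. Let $o$ be the sum of the points chosen in Step 3 within this block. The admissible sets of $j$ and $j'$ both have measure greater than $1/2$. Hence there are admissible values $a_j,a_{j'}$ with

$$a_j+a_{j'}+\theta\cdot o\equiv0\bmod1.\tag{9}$$

The sets $Y_j(a_j)$ have diameter at most $2\sqrt{m+1}\,\Delta$. Lemma 3, applied to the subsequence of good indices, gives points $(h_j,\varepsilon_j\Delta/\eta)\in Y_j(a_j)$ with

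$$\operatorname{rms}_J\Bigl(\sum_{j\le k,\,j\in G}(h_j-v_j,\ \varepsilon_j\Delta/\eta)\Bigr)\le4(m+1)\Delta\le8m\Delta.\tag{10}$$

*Step 5: Counting.* For $k\in J$ put $x_k=\sum_{j\le k}h_j$ and $t_k=\sum_{j\le k,\,j\in G}\varepsilon_j$. By (9) we have $\theta\cdot x_k\equiv t_k \bmod 1$. By (7), (8) and (10),

$$\operatorname{rms}_J\Bigl(\bigl(x_k-\tfrac kn\,g,\ t_k\Delta/\eta\bigr)\Bigr)\le33m\Delta.$$

For at least half of the $k\in J$ this vector has norm at most $66m\Delta$, and then $x_k\in\Omega$ and $|t_k|\le66m\eta$.

Because the family is zero-sum free, the $x_k$ are nonzero and pairwise distinct. Therefore $|J|\le2|Z|$. Together with (6) this gives

$$n_s\le2|G|\le4|J|+2\le8|Z|+2=O\bigl(m4^m|\Omega|/s\bigr),$$

which is (5).

□

## 4 Connectivity of $\mathcal B_{par}$

For completeness we recall the known result [6, 12], for any number of objectives.

**Lemma 5** *The proper pareto bases induce a connected subgraph of $\mathcal{PB}_1(\mathcal M)$.*

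**Proof:**

If two bases minimize the same weighted sum, a symmetric exchange between them produces two minimizers again. So the minimizers of one weighted sum are connected by single exchanges.

Now join two positive coefficient vectors by a segment. For each component of the subgraph, consider the points of the segment whose minimizers lie in that component. These sets are closed, disjoint and finite in number, and they cover the segment. Hence only one of them is nonempty.

□

For $c:\mathcal E\to\mathbb R$ and $\lambda\in\mathbb R^m$ put $c_\lambda=c+\lambda\cdot W$.

**Definition 4**

1. An order $\prec$ is *compatible* with $\lambda$ if $e\prec e'$ implies $c_\lambda(e)\le c_\lambda(e')$.
2. The function $c$ is *generic* if, for every $\lambda$, at most $2m$ elements share their value of $c_\lambda$ with another element.

All $c$ outside a finite union of hyperplanes are generic. Indeed, if more than $2m$ elements are tied, then the tied pairs contain a forest with $m+1$ edges $\{e_i,e_i'\}$. The vectors $W(e_i)-W(e_i')$ have a linear dependence $(\alpha_i)$, which we fix once for each forest. The ties imply $\sum_i\alpha_i(c(e_i)-c(e_i'))=0$. This equation in $c$ is nontrivial because the edges form a forest.

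**Proposition 2** *Let $B$ be a basis and let $c$ be generic. Put $g^\prec=\sum_{b\in B}v(H_b^\prec)$. Then there are $\lambda\ge0$ and a compatible order $\prec$ such that*

$$g_i^\prec\le3m\Delta\ \text{ for all }i,\qquad g_i^\prec\ge-3m\Delta\ \text{ whenever }\lambda_i>0.$$

**Proof:**

Let $\Lambda=2|B|\,\|c\|_\infty+1$ and $S=\{\lambda\ge0\mid\sum_i\lambda_i\le\Lambda\}$. Let $\Gamma$ be the convex hull of all vectors $g^\prec$. Let $\Gamma(\lambda)$ be the convex hull of those for which $\prec$ is compatible with $\lambda$.

If $\prec$ is compatible with $\lambda$ and $\delta\in H_b^\prec$, Lemma 1 gives $e\prec b$ with $W(e)-W(b)=\delta$. So $\lambda\cdot\delta\le c(b)-c(e)\le2\|c\|_\infty$. It follows that

$$\lambda\cdot g\le\Lambda\quad\text{for all }g\in\Gamma(\lambda).\tag{11}$$

On $S\times\Gamma$ consider the correspondence

$$(\lambda,g)\mapsto\operatorname{argmax}\{\mu\cdot g\mid\mu\in S\}\times\Gamma(\lambda).$$

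Its values are nonempty and convex. Its graph is closed, since an order compatible with a point sufficiently near $\lambda$ is compatible with $\lambda$. By Kakutani's theorem it has a fixed point $(\lambda,g)$.

Put $\gamma=\max\{0,g_1,\dots,g_m\}$. Since $\lambda$ maximizes $\mu\cdot g$ over $S$, we have $\lambda\cdot g=\Lambda\gamma$, and $g_i=\gamma$ whenever $\lambda_i>0$. By (11), $\gamma\le1$. Thus $g_i\le1$ for all $i$, and $g_i\ge0$ whenever $\lambda_i>0$.

Take any order $\prec$ compatible with $\lambda$. All but at most $2m$ elements $b\in B$ have the same predecessors, and hence the same exchange set, in every compatible order. For the others, $v(H_b^\prec)$ always lies in the box $[0,\Delta]^m-W(b)$. Therefore $\|g^\prec-g\|_\infty\le2m\Delta$, and the assertion follows.

□

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every matroid $\mathcal M$ and all weights (1), with*

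$$R=(C\sqrt m\,\Delta)^m\log(2\Delta).$$

*Every pareto basis is within distance $R$ of a proper pareto basis, and $\mathcal{PB}_R(\mathcal M)$ is connected. Any two of its nodes are joined by a path in which all steps, except possibly the first and the last, are single exchanges.*

**Proof:**

Take $C$ from Proposition 1, large enough that $R\ge1$. By Lemma 5 it suffices to prove the statement on distances. Let $B\in\mathcal B_{par}$.

A basis $B'$ with $W(B')\le W(B)$ has $w_0(B')\ge w_0(B)$, with strict inequality if $W(B')\ne W(B)$. So for a sufficiently small $\varepsilon>0$ the function $c^*=w_0+\varepsilon(w_1+\dots+w_m)$ satisfies $c^*(B')\ge c^*(B)$ for all these bases.

Let $c$ be generic, with $c<c^*$ on $B$ and $c>c^*$ outside $B$. Such functions exist arbitrarily close to $c^*$. They satisfy

$$c(B')>c(B)\quad\text{for all bases }B'\ne B\text{ with }W(B')\le W(B).\tag{12}$$

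Take $\lambda$ and $\prec$ from Proposition 2, and form the family of all nonempty sets $H_b^\prec$. For every $i$ with $\lambda_i=0$ and $g_i^\prec<0$, append $\lceil-g_i^\prec\rceil$ singletons containing the $i$-th unit vector. The sum of the centres of the enlarged family has maximum norm at most $3m\Delta$.

We claim that the family is zero-sum free. A zero sum cannot consist of appended unit vectors alone. So it would contain vectors $\delta_b\in H_b^\prec$, $b\in X\ne\emptyset$, whose sum $\delta$ satisfies $\delta\le0$ and $\lambda\cdot\delta=0$. Part 1 of Lemma 1 gives a basis $B'\ne B$ with

$$W(B')=W(B)+\delta\quad\text{and}\quad c_\lambda(B')\le c_\lambda(B).$$

Then $W(B')\le W(B)$ and $c(B')\le c(B)$, contradicting (12).

By Proposition 1 and part 2 of Lemma 1, the greedy basis $A$ of $\prec$ satisfies $|B\setminus A|\le R$. Since $\prec$ is compatible with $\lambda$, this basis minimizes $c_\lambda$.

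Finally let $c\to c^*$ along a sequence on which $A$ is constant. The functions $c$ for which $A$ minimizes $c_\lambda$ for some $\lambda\ge0$ form the projection of a polyhedral cone, and hence a closed set. So for some $\lambda\ge0$ the basis $A$ minimizes

$$c^*_\lambda=w_0+\sum_{i=1}^m(\varepsilon+\lambda_i)w_i.$$

All coefficients are positive, so $A$ is a proper pareto basis.

□

We turn to lower bounds. Both examples are partition matroids whose bases contain one element of each class. They are therefore also spanning tree problems on a path with parallel edges.

Adding a fixed vector to the weights in one class changes neither the pareto bases nor the proper ones. We may thus use integer weights of either sign, provided that each $w_i$, $i\ge1$, varies by at most $\Delta$ within each class. An *item of weight $a$ and multiplicity $N$* consists of $N$ classes, each having one element with $W=0$ and one with $W=a$. Its *count* in a basis is the number of chosen elements of the second kind.

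Given an additive function $\gamma$, we put $w_0=\varepsilon\gamma-(w_1+\dots+w_m)$ with small $\varepsilon>0$. If $W(B')\le W(B)$ and $W(B')\ne W(B)$, then $w_0(B')>w_0(B)$. Hence

$$B\in\mathcal B_{par}\iff B\text{ minimizes }\gamma\text{ among the bases }B'\text{ with }W(B')=W(B).\tag{13}$$

The first example uses a long kernel vector, as is usual for proximity bounds in integer programming.

**Example 1** Let $A$ be an invertible $m\times m$ matrix and $a$ a vector, both with entries in $\{-\Delta,\dots,\Delta\}$. Let $N<\|A^{-1}a\|_\infty$ be a positive integer. Take the columns of $(A\mid a)$ as items of multiplicity $2N$, and let $\gamma$ be the count of the last item. Let $B$ be a basis in which all counts equal $N$.

A nonzero integer vector in the kernel of $(A\mid a)$ has a nonzero last entry, and hence maximum norm greater than $N$. So all bases of weight $W(B)$ have the same counts, and $B\in\mathcal B_{par}$ by (13).

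A weighted sum with $\lambda_0>0$ is an affine function of the counts. It is not constant, because it varies along the kernel. Every minimizer therefore has some count equal to $0$ or $2N$. Thus every proper pareto basis has distance at least $N$ from $B$.

**Example 2** Let $m=2p$. Let $A$ be an invertible integer $p\times p$ matrix, let $z\in\mathbb Z^p$ and put $a=Az$. Assume that $N=\|z\|_\infty\ge2$ and that the entries of $A$ and $2a$ have absolute value at most $\Delta/2$. After changing signs of columns we may assume $z\ge0$.

The integer kernel of $\bar A=(A\mid-2a)$ is generated by $(2z,1)$, which has maximum norm $2N$. The vectors $u=(z,0)$ and $u'=(z,1)$ satisfy $\bar Au=a$ and $\bar Au'=-a$. Let $\chi_i$ be the $i$-th unit vector and $a_i=\bar A\chi_i$, for $i=1,\dots,p+1$.

Take items of weights $(a_i,0)$ and $(0,a_i)$, each of multiplicity $2N-2$, with counts $x_i$ and $y_i$. Add one further class with the elements in Table 1, and let $\gamma=-\sum_i(x_i+y_i)$.

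Table 1: The additional class in Example 2

| $e$ | $o$ | $s_i$ ($1\le i\le p+1$) | $t_i$ ($1\le i\le p+1$) |
|---|---|---|---|
| $W(e)$ | $(0,0)$ | $(a_i,-a)$ | $(-a,a_i)$ |

We describe a basis by its counts and its element of the additional class. The basis $B=(0,0,o)$ is the only one with $W=0$. Indeed, in a basis $(x,y,o)$ with $W=0$, both $x$ and $y$ are kernel vectors of maximum norm less than $2N$, and so they vanish. In a basis $(x,y,s_i)$ with $W=0$, the vector $x+\chi_i$ would be a nonzero kernel vector of maximum norm less than $2N$. The case of $t_i$ is symmetric. Hence $B\in\mathcal B_{par}$.

Let $B'\ne B$ be within distance $N-2$ of $B$, so that all its counts are at most $N-2$. Up to symmetry there are two cases.

Case 1: $B'=(x,y,o)$ with $x_i>0$. Replace it by $(x-\chi_i,\ y+u,\ s_i)$.

Case 2: $B'=(x,y,s_i)$. Replace it by $(x+\chi_i,\ y+u',\ o)$.

In both cases the counts stay in $\{0,\dots,2N-2\}$, the vector $W$ is unchanged, and $\gamma$ decreases. So $B'\notin\mathcal B_{par}$. Other pareto bases exist, since by (13) every attained value of $W$ has one. Therefore $k(2p,\Delta)\ge N-1$.

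**Theorem 2**

1. *For all $m,\Delta\ge1$,*
$$r(m,\Delta)+1\ge\max\bigl\{\Delta^m,\ m^{m/2}2^{-O(m)}\bigr\}.$$
2. *For $m\ge2$ and $\Delta\ge8$,*
$$k(m,\Delta)+1\ge\lfloor\Delta/4\rfloor^{\lfloor m/2\rfloor}.$$
*If in addition $m$ is a power of two, then $k(m,\Delta)+1\ge m^{m/4}2^{-O(m)}$.*
3. *For $m\ge2$ and $\Delta\ge8$ we have $\log(k(m,\Delta)+1)=\Theta(m\log(m\Delta))$.*

**Proof:**

We use two kinds of $n\times n$ matrices. The first has $1$ on the diagonal, $-d$ directly below it and zeros elsewhere. It maps $(d,d^2,\dots,d^n)$ to $d\chi_1$. With $d=\Delta$ in Example 1 it gives $r(m,\Delta)\ge\Delta^m-1$. With $d=\lfloor\Delta/4\rfloor$ in Example 2 it gives the first bound of part 2. For odd $m$ we add a zero objective.

The second kind is due to Alon and Vu [1]. For every $n$ they construct an invertible $\pm1$ matrix $A$ such that some column $A^{-1}\chi_j$ has maximum norm at least $n^{n/2}2^{-O(n)}$. Taking $a=\chi_j$ in Example 1 completes part 1.

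If $n$ is a power of two, their matrix has $|\det A|=2^{n-1}$. For $n\ge2$ all minors of order $n-1$ of a $\pm1$ matrix are divisible by $2^{n-2}$. So $z=2A^{-1}\chi_j$ is integral, and Example 2 with $a=2\chi_j$ completes part 2. The finitely many small values of $m$ are absorbed by the $O$-term.

Adding zero objectives gives $k(m,\Delta)+1\ge m^{m/8}2^{-O(m)}$ for every $m\ge2$ and $\Delta\ge8$. Together with the first bound of part 2 and with Theorem 1, this proves part 3.

□

For fixed $m$, then, $r(m,\Delta)$ lies between $\Delta^m-1$ and $O(\Delta^m\log(2\Delta))$. For fixed $\Delta$, and in particular for binary objectives, it equals $m^{m/2}2^{\pm O(m)}$ as $m\to\infty$.

Two gaps remain. We do not know whether the logarithm is needed. And for fixed $m\ge2$ we have only located the exponent of $\Delta$ in $k(m,\Delta)$ between $\lfloor m/2\rfloor$ and $m$.
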